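\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{note}{Note}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Gradient-based\\ Improper Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider softmax policy gradient over mixtures of $M$ given controllers, for which Zaki, Mohan, Gopalan and Mannor obtained an $\mathcal O(1/t)$ rate of convergence to the best mixture. We prove this rate from first principles in about a page, with the same algorithm, learning rate and assumptions. The proof never differentiates the value function twice, and it improves the constant that the original argument delivers by a factor $M/(1-\gamma)$.

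The constant printed in the original theorem is smaller than the one its proof delivers, and we show that the printed inequality is false. It becomes true after multiplication by $\log(t+2)$, and the order of this logarithm cannot be reduced.
\end{abstract}

\section{Introduction}

A learner who holds several controllers for a Markov decision process (MDP) can combine them by drawing one at random in each round. Zaki, Mohan, Gopalan and Mannor \cite{Z21} tune the drawing probabilities by gradient ascent on their logits. Their main result \cite[Theorem 5.1]{Z21} is an $\mathcal O(1/t)$ guarantee for this method. For the learning rate
\[
\eta_0:=\frac{(1-\gamma)^2}{7\gamma^2+4\gamma+5}
\]
it is printed as
\begin{equation}\label{eq:printed}
V^*(\rho)-V^{\pi_t}(\rho)\ \le\ B_t:=\frac Mt\cdot\frac{7\gamma^2+4\gamma+5}{c^2(1-\gamma)^3}
\norm{\frac{d_\mu^{\pi^*}}{\mu}}_\infty^2\norm{\frac1\mu}_\infty .
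\end{equation}
Here $\mu$ and $\rho$ are the initial distributions used for training and for evaluation, and $c$ is the infimum of the probabilities that the iterates $\pi_t$ give to controllers in the support of the best mixture $\pi^*$. Section~\ref{sec:notation} has the remaining notation and the assumptions, which \cite{Z21} states in its appendix.

Most of the original proof is a calculation, several pages long, of the Hessian of the value function. Its constants do not match the statement in two places. First, the calculation ends with a smoothness constant of order $(1-\gamma)^{-3}$, whereas $\eta_0$ calls for one of order $(1-\gamma)^{-2}$. Second, if the smaller smoothness constant is granted, the rest of the proof gives $2B_t/(1-\gamma)^2$ rather than $B_t$. A new proof must therefore also settle which constant is right.

\medskip
\noindent\textbf{Overview of the approach.} The value of a mixture is a power series in the mixture weights with nonnegative coefficients. Applying $e^x\ge1+x$ to each term shows that a gradient step makes progress. Moving the mixture towards $\pi^*$ shows that the gradient is large when the optimality gap is large. These two facts give the rate.

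\medskip
\noindent\textbf{Our Contributions.}
\begin{enumerate}
\item We give a short proof of the $\mathcal O(1/t)$ theorem for every learning rate $\eta\le(1-\gamma)^2$ (Theorem~\ref{thm:main}). At $\eta_0$ our bound is at most $2B_t/(M(1-\gamma))$, which is stronger than what the original proof yields. The whole proof is in Section~\ref{sec:main} and uses no outside result on MDPs or optimization.
\item We do not prove \eqref{eq:printed} as printed, because it is false. Under all the assumptions of \cite{Z21}, it can fail by an arbitrarily large factor (Proposition~\ref{prop:false}).
\item From the same two lemmas we deduce that \eqref{eq:printed} holds with an extra factor $\log(t+2)$ (Theorem~\ref{thm:log}). The counterexample attains this bound up to an absolute constant.
\end{enumerate}
The first item does not depend on the other two.

\subsection{Related Work}

The plan of combining an ascent inequality, a non-uniform \L ojasiewicz inequality and a scalar recursion comes from the analysis of tabular softmax policy gradient by Mei et al.\ \cite{Mei}. It was adapted to mixtures in \cite{Z21} and in the conference version \cite{Z22}, which replaces $c$ by a running minimum $c_t$. We keep this plan and shorten the proofs of its ingredients.

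Two later works simplify the ascent step. Yuan, Gower and Lazaric \cite{YGL} obtain a smoothness constant of order $(1-\gamma)^{-2}$ by estimating the Hessian along trajectories, so the order of our learning rate is not new. Liu, Li and Wei \cite{LLW} avoid smoothness in the tabular case by showing that each update improves every state. That argument relies on separate parameters for each state, which a mixture does not have.

Our ascent step instead uses the lower bound behind expectation-maximization for policy search, due to Dayan and Hinton \cite{DH}, in the form given by Le Roux \cite[Lemmas 1--3]{LR}. Vaswani et al.\ \cite{Vas} derive monotone improvement from a related bound. Our gradient estimate uses the performance difference identity and the conservative mixture of Kakade and Langford \cite{KL}. The closing recursion is standard; see, e.g., \cite[Theorem 2.8]{LLW}.

The variables $e^{-\theta(m)}$ in Section~\ref{sec:log} were used for a softmax gradient flow by Barzdukas et al.\ \cite[Appendix A]{Bar}. Conservation of the sum of the logits is well known, and Lattimore \cite{Lat} gives a related potential-function analysis for stochastic bandits.

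\section{Motivating Examples}

Two examples determine what a correct statement can say. In both, controller $K_m$ always plays action $m$.

\subsection{A Symmetric Two-State MDP}

Let the states and the actions be $1$ and $2$. Action $m$ leads to state $m$. It earns $1$ if the current state is already $m$, and $0$ otherwise. For uniform $\mu=\rho$, a mixture $\pi$ has value
\[
\frac12+\frac{\gamma}{1-\gamma}\bigl(\pi(1)^2+\pi(2)^2\bigr).
\]
The uniform mixture, where the algorithm starts, is stationary. Thus $c=1/2$, and yet the gap equals $\gamma/(2(1-\gamma))$ forever. Hence the advantage assumption of \cite{Z21} (Assumption~\ref{as:adv} below) cannot be dropped.

\subsection{An MDP with Many Time Scales}

Even with that assumption, the printed constant is too small.

\begin{proposition}[Failure of the printed bound]\label{prop:false}
There is an absolute constant $a>0$ with the following property. For every integer $N\ge1$ there is an instance satisfying Assumptions~\ref{as:reward} and~\ref{as:adv}, with
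\[
M=3,\qquad \eta=\eta_0,\qquad c=\tfrac13,\qquad d_\mu^{\pi^*}=\mu,
\]
and a time $T$ with $\log(T+2)=\mathcal O(N)$, such that $V^*(\rho)-V^{\pi_T}(\rho)\ge aN\,B_T$.
\end{proposition}

In this instance $K_1$ is optimal, but $K_2$ beats $K_3$ on $N+1$ successive scales. This keeps the weight of $K_2$ bounded below for a long time, during which one state suffers a gap of order $1/(1-\gamma)$. Appendix~\ref{app:false} contains the construction and the proof.

\section{Problem Statement and Notation}\label{sec:notation}

Fix a finite MDP with discount factor $\gamma\in(0,1)$ and stationary controllers $K_1,\dots,K_M$, where $M\ge2$. Write $h:=1-\gamma$. Controller $K_m$ induces a transition matrix $P_m$ on the states and a column vector $r_m$ of expected rewards. For a \emph{mixture}, that is, a probability vector $\pi$ on $[M]$, put
\[
P_\pi:=\sum_m\pi(m)P_m,\qquad r_\pi:=\sum_m\pi(m)r_m,\qquad
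G_\pi:=(I-\gamma P_\pi)^{-1}=\sum_{n\ge0}\gamma^nP_\pi^n .
\]
The value function is $V^\pi:=G_\pi r_\pi$. State distributions are row vectors, so $V^\pi(\rho)=\rho V^\pi$, and the discounted visitation measure is $d_\mu^\pi=h\mu G_\pi$. Inequalities, quotients and logarithms of vectors are taken entrywise, and $\norm{\cdot}$ is the Euclidean norm.

Let $\pi^*$ be a best mixture, possibly on the boundary of the simplex, and let $V^*:=V^{\pi^*}$. We take $\mu$ to have full support, since otherwise $B_t$ is infinite, and set $D:=\|d_\mu^{\pi^*}/\mu\|_\infty$.

\medskip
\noindent\textbf{Softmax Policy Gradient.} For $\theta\in\mathbb R^M$ let $\pi_\theta(m):=e^{\theta(m)}/\sum_je^{\theta(j)}$ and $J(\theta):=V^{\pi_\theta}(\mu)$. The algorithm is
\[
\theta_1=(1,\dots,1),\qquad \theta_{t+1}=\theta_t+\eta\nabla J(\theta_t).
\]
We write $\pi_t:=\pi_{\theta_t}$ and
\[
c_t:=\min_{k\le t}\ \min_{m:\,\pi^*(m)>0}\pi_k(m),\qquad c:=\inf_tc_t .
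\]

\noindent\textbf{Assumptions.} The following are Assumptions 1 and 2 of \cite{Z21}.

\begin{assumption}\label{as:reward}
All rewards lie in $[0,1]$.
\end{assumption}

\begin{assumption}\label{as:adv}
For every $\pi=\pi_\theta$, the advantage $A^\pi:=r_{\pi^*}+\gamma P_{\pi^*}V^\pi-V^\pi$ is nonnegative in every state.
\end{assumption}

The third assumption of \cite{Z21} is $c>0$. We need it only to replace $c_t$ by $c$ in our bounds.

\section{Theoretical Convergence Results}

\subsection{Convergence at Rate $1/t$}\label{sec:main}

\begin{theorem}[Convergence of Policy Gradient]\label{thm:main}
Under Assumptions~\ref{as:reward} and~\ref{as:adv}, for every $0<\eta\le(1-\gamma)^2$, every $\rho$ and every $t\ge1$,
\[
V^*(\rho)-V^{\pi_t}(\rho)\ \le\ \frac1t\cdot\frac{2}{\eta\,c_t^2(1-\gamma)^2}
\norm{\frac{d_\mu^{\pi^*}}{\mu}}_\infty^2\norm{\frac\rho\mu}_\infty .
\]
\end{theorem}

We use one scalar inequality. For a probability vector $p$ and $v\in\mathbb R^M$,
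\begin{equation}\label{eq:lse}
\log\sum_mp(m)e^{v(m)}\le\ip pv+\tfrac12\norm v^2 .
\end{equation}
This is Taylor's theorem for $\lambda\mapsto\log\sum_mp(m)e^{\lambda v(m)}$. Its second derivative is the variance of $v$ under some probability vector, and so is at most $\norm v^2$.

\begin{lemma}[Ascent]\label{lem:ascent}
For all $\theta,v\in\mathbb R^M$,
\[
J(\theta+v)\ge J(\theta)+\ip{\nabla J(\theta)}v-\frac{\norm v^2}{2h^2}.
\]
\end{lemma}

\begin{proof}
For a word $w=(m_1,\dots,m_n)$ of length $|w|=n\ge1$, put
\[
\pi_\theta(w):=\prod_i\pi_\theta(m_i),\qquad
R_w:=\gamma^{n-1}\mu P_{m_1}\cdots P_{m_{n-1}}r_{m_n}\in[0,\gamma^{n-1}].
\]
Expanding $\mu G_\pi r_\pi$ gives $J(\theta)=\sum_wR_w\pi_\theta(w)$. The words of length $n$ contribute $\mathcal O(n\gamma^{n-1})$ to the gradient, uniformly in $\theta$, so we may differentiate termwise:
\begin{equation}\label{eq:grad}
\ip{\nabla J(\theta)}v=\sum_wR_w\pi_\theta(w)S_w,\qquad
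S_w:=\sum_i\bigl(v(m_i)-\ip{\pi_\theta}v\bigr).
\end{equation}
By $e^x\ge1+x$ and \eqref{eq:lse},
\[
\frac{\pi_{\theta+v}(w)}{\pi_\theta(w)}
=\exp\Bigl(\sum_iv(m_i)-|w|\log\sum_m\pi_\theta(m)e^{v(m)}\Bigr)
\ge1+S_w-\frac{|w|}2\norm v^2 .
\]
Multiply by $R_w\pi_\theta(w)\ge0$ and sum over $w$, using
\begin{equation}\label{eq:length}
\sum_w|w|\,R_w\pi_\theta(w)\le\sum_{n\ge1}n\gamma^{n-1}=h^{-2}.
\end{equation}
The result is the stated inequality.
\end{proof}

\begin{lemma}[Gradient domination]\label{lem:dom}
For $\pi=\pi_\theta$ we have $V^*\ge V^\pi$ and
\[
\ip{\nabla J(\theta)}{\pi^*/\pi}\ge\frac hD\bigl(V^*(\mu)-V^\pi(\mu)\bigr).
\]
\end{lemma}

\begin{proof}
For any mixture $\sigma$, the definition of $G_\sigma$ gives
\begin{equation}\label{eq:pd}
V^\sigma-V^\pi=G_\sigma\bigl(r_\sigma+\gamma P_\sigma V^\pi-V^\pi\bigr).
\end{equation}
The bracket is affine in $\sigma$. It vanishes at $\sigma=\pi$ and equals $A^\pi\ge0$ at $\sigma=\pi^*$. Taking $\sigma=\pi^*$ gives $V^*\ge V^\pi$ and
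\[
h\bigl(V^*(\mu)-V^\pi(\mu)\bigr)=d_\mu^{\pi^*}A^\pi\le D\,\mu A^\pi .
\]
For $\lambda>0$ take instead $\sigma=(\pi+\lambda\pi^*)/(1+\lambda)$, which is the softmax of $\theta+\log(1+\lambda\pi^*/\pi)$. Since $G_\sigma\ge I$ entrywise,
\[
J\bigl(\theta+\log(1+\lambda\pi^*/\pi)\bigr)-J(\theta)
=\frac\lambda{1+\lambda}\,\mu G_\sigma A^\pi\ge\frac\lambda{1+\lambda}\,\mu A^\pi .
\]
Dividing by $\lambda$ and letting $\lambda\to0$ yields $\ip{\nabla J(\theta)}{\pi^*/\pi}\ge\mu A^\pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\delta_k:=V^*(\mu)-J(\theta_k)\ge0$ and $g_k:=\nabla J(\theta_k)$. For $k\le t$ we have $\norm{\pi^*/\pi_k}\le\norm{\pi^*/\pi_k}_1\le1/c_t$. Lemma~\ref{lem:ascent} with $v=\eta g_k$, followed by Lemma~\ref{lem:dom} and Cauchy--Schwarz, gives
\begin{equation}\label{eq:step}
\delta_k-\delta_{k+1}\ge\frac\eta2\norm{g_k}^2\ge\alpha\delta_k^2,
\qquad \alpha:=\frac{\eta c_t^2h^2}{2D^2}.
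\end{equation}
Suppose $\delta_t>0$. Since $\delta_2\ge0$, the case $k=1$ gives $1/\delta_1\ge\alpha$. For $k<t$, dividing by $\delta_k\delta_{k+1}\le\delta_k^2$ gives $1/\delta_{k+1}-1/\delta_k\ge\alpha$. Hence $\delta_t\le1/(\alpha t)$, which also holds if $\delta_t=0$. Finally, $V^*\ge V^{\pi_t}$ implies $V^*(\rho)-V^{\pi_t}(\rho)\le\norm{\rho/\mu}_\infty\delta_t$.
\end{proof}

\begin{note}
We have $c_t\ge c$ and $\norm{\rho/\mu}_\infty\le\norm{1/\mu}_\infty$. At $\eta=\eta_0$ the bound is therefore at most $2B_t/(Mh)$, compared with $2B_t/h^2$ from the argument in \cite{Z21}. In particular, \eqref{eq:printed} holds as printed whenever $M(1-\gamma)\ge2$.
\end{note}

\begin{note}
Lemma~\ref{lem:ascent} replaces all the estimates in \cite{Z21} on derivatives of the policy, the transition matrix, the reward vector and the resolvent. The single identity \eqref{eq:pd} replaces the policy gradient theorem, the gradient simplification lemma and both value difference lemmas.
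\end{note}

\subsection{The Printed Bound Up to a Logarithm}\label{sec:log}

\begin{theorem}\label{thm:log}
Under the hypotheses of Theorem~\ref{thm:main},
\[
V^*(\rho)-V^{\pi_t}(\rho)\ \le\ \frac{\log(t+2)}t\cdot\frac{M}{\eta\,c_t(1-\gamma)}
\norm{\frac{d_\mu^{\pi^*}}{\mu}}_\infty\norm{\frac\rho\mu}_\infty .
\]
For $\eta=\eta_0$ and $c>0$, this is at most $(c/D)B_t\log(t+2)\le B_t\log(t+2)$.
\end{theorem}

\begin{proof}
Adding a constant to all logits changes neither the mixture nor the gradient, so we may take $\theta_1=0$. By \eqref{eq:grad} and \eqref{eq:length},
\begin{equation}\label{eq:coord}
\sum_mg_k(m)=0,\qquad -\pi_k(m)/h^2\le g_k(m)\le1/h^2 .
\end{equation}
Thus the logits always sum to zero, and $\sum_me^{\theta_k(m)}\ge M\ge2$. Using $e^x\le1+2x$ on $[0,1]$,
\[
e^{-\theta_{k+1}(m)}\le e^{-\theta_k(m)}\bigl(1+2\pi_k(m)\bigr)\le e^{-\theta_k(m)}+1 .
\]
So every coordinate of $\theta_{t+1}$ is at least $-\log(t+1)$. As they sum to zero, each is at most $(M-1)\log(t+1)$. The potential $\Phi_k:=-\log\sum_m\pi^*(m)e^{-\theta_k(m)}$ therefore satisfies $\Phi_1=0$ and $\Phi_{t+1}\le(M-1)\log(t+1)$.

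For $k\le t$, let $p$ be the probability vector proportional to $\pi^*/\pi_k$. By \eqref{eq:lse}, Lemma~\ref{lem:dom}, the bound $\norm{\pi^*/\pi_k}_1\le1/c_t$ and \eqref{eq:step},
\[
\Phi_{k+1}-\Phi_k=-\log\sum_mp(m)e^{-\eta g_k(m)}
\ge\eta\ip p{g_k}-\frac{\eta^2}2\norm{g_k}^2
\ge\frac{\eta c_th}D\,\delta_k-\eta(\delta_k-\delta_{k+1}).
\]
Sum over $k\le t$, and use $\delta_k\ge\delta_t$ and $\eta\delta_1\le1$. This gives
\[
\frac{\eta c_th}{D}\,t\,\delta_t\le(M-1)\log(t+1)+1\le M\log(t+2).
\]
Now pass from $\mu$ to $\rho$ as before.
\end{proof}

\section{Conclusion and Discussion}

The $\mathcal O(1/t)$ rate for mixtures follows from a termwise lower bound and one resolvent identity. At the original learning rate, our two theorems give
\[
V^*(\rho)-V^{\pi_t}(\rho)\le B_t\cdot\min\Bigl\{\frac2{M(1-\gamma)},\ \frac{c\log(t+2)}D\Bigr\},
\]
and Proposition~\ref{prop:false} shows that no absolute constant can replace the minimum.

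As in \cite{Z21}, the guarantees concern exact gradients and depend on $c_t$, for which we give no general lower bound. It would also be useful to find a condition weaker than Assumption~\ref{as:adv} that still excludes the two-state example.

\appendix
\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

\noindent\textbf{The instance.} The numerical constants are not optimized. Put
\[
h=1-\gamma=e^{-N-11},\qquad \epsilon=e^{-23},\qquad b=\tfrac1{30},\qquad q_j=e^{-j}\quad(0\le j\le N).
\]
There are $L=N+4$ states, named $z,u,s_*,s_0,\dots,s_N$. Let $\mu$ be uniform and let $\rho$ be the point mass at $s_*$. Each action either stays in the current state or moves to $z$.

The table lists the pair (reward, probability of staying) for each action. Its last column is the value of a mixture $\pi=(p_1,p_2,p_3)$, which equals the mean reward divided by $1-\gamma\cdot(\text{mean probability of staying})$. We abbreviate $W_j:=hp_1+q_jp_2+p_3$.
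\begin{center}
\begin{tabular}{ccccc}
\toprule
State & Action 1 & Action 2 & Action 3 & $V^\pi$\\
\midrule
$z$ & $(0,1)$ & $(0,1)$ & $(0,1)$ & $0$\\
$u$ & $(h,1)$ & $(0,1)$ & $(0,1)$ & $p_1$\\
$s_*$ & $(\epsilon,1)$ & $(0,0)$ & $(0,0)$ & $\epsilon p_1/(1-\gamma p_1)$\\
$s_j$ & $(bh,1)$ & $\bigl(bq_j,(1-q_j)/\gamma\bigr)$ & $(0,0)$ & $b(1-p_3/W_j)$\\
\bottomrule
\end{tabular}
\end{center}
The probabilities are valid because $h\le q_j\le1$, and Assumption~\ref{as:reward} holds. The mixture $\pi^*=(1,0,0)$ maximizes the value in every state, and is the only maximizer at $s_*$. Since $P_1=I$, we have $d_\mu^{\pi^*}=\mu$ and $A^\pi=h(V^*-V^\pi)\ge0$. So Assumption~\ref{as:adv} holds too.

\medskip
\noindent\textbf{The dynamics.} Differentiating the last column with respect to the logits gives
\[
L\nabla J=\phi\cdot(p_2+p_3,\,-p_2,\,-p_3)+(\psi_1,\,\psi_2,\,-\psi_1-\psi_2),
\]
where
\[
\phi=p_1\Bigl(1+\frac\epsilon{(1-\gamma p_1)^2}\Bigr),\qquad
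\psi_1=b\sum_j\frac{hp_1p_3}{W_j^2},\qquad
\psi_2=b\sum_j\frac{q_jp_2p_3}{W_j^2}.
\]
Let $x=\theta(1)-\theta(2)$, $y=\theta(2)-\theta(3)$ and $\tau=\eta_0/L$. The algorithm starts at $x=y=0$, and one step is
\begin{align*}
x^+&=x+\tau\bigl[\phi\,(2p_2+p_3)+\psi_1-\psi_2\bigr],\\
y^+&=y+\tau\bigl[-\phi\,(p_2-p_3)+\psi_1+2\psi_2\bigr].
\end{align*}
Since $\eta_0\le h^2/5$, the bound $\phi\le2/h^2$ gives $\tau\phi\le1$, and \eqref{eq:coord} gives $|x^+-x|\le1$. Since $q_jp_2/p_3=e^{y-j}$, we also have
\[
\psi_2\le b\sum_j\frac{e^{y-j}}{(1+e^{y-j})^2}\le b\sum_{j\in\mathbb Z}e^{-|y-j|}\le4b=\frac2{15}.
\]

\noindent\textbf{Claim 1.} \emph{At all times $x,y\ge0$. Consequently $c=1/3$.}

Suppose $x,y\ge0$, so that $p_1\ge p_2\ge p_3$ and $p_1\ge1/3$. Then $p_2-p_3=p_2(1-e^{-y})\le y$, whence $y^+\ge(1-\tau\phi)y\ge0$.

If $x\ge1$, then $x^+\ge0$. If $x<1$, then $1\le(e+2)p_2$, so $p_2\ge1/5$. As $\phi\ge1/3$, we get $2\phi p_2\ge2/15\ge\psi_2$, and so $x^+\ge x$. Thus $p_1\ge1/3$ at all times, with equality at the start.

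\medskip
\noindent\textbf{Claim 2.} \emph{For $t\le T:=\lceil N/\tau\rceil$ we have $x_t\le10$ and $y_t\le(t-1)\tau$.}

This holds at $t=1$. Suppose it holds at some $t<T$. Then $y\le N$, and
\begin{equation}\label{eq:away}
1-\gamma p_1\ge p_2=e^{-x}p_1\ge e^{-10}/3 .
\end{equation}
Moreover $hp_1\le e^{-N-1}p_2\le q_jp_2/2$ for every $j$, so $\psi_1\le\psi_2/2$. It follows that $y^+\le y+\frac52\tau\psi_2\le y+\tau$.

If $x\le9$, then $x^+\le10$. Now let $9<x\le10$. By \eqref{eq:away}, $\phi\le1+9e^{-3}\le2$. Since $p_3\le p_2\le e^{-9}$, this gives $\phi\,(2p_2+p_3)\le6e^{-9}$. For $j=\lceil y\rceil\in\{0,\dots,N\}$ we have $q_jp_2/p_3\in(1/e,1]$ and $W_j/p_3\le5/2$. Keeping only this term of $\psi_2$,
\[
\psi_2-\psi_1\ge\frac{\psi_2}2\ge\frac b2\cdot\frac4{25e}=\frac1{375e}>6e^{-9},
\]
where the last step is $e^8>2250$. Hence $x^+\le x$, which proves the claim.

\medskip
\noindent\textbf{The gap at time $T$.} By the two claims, \eqref{eq:away} holds at time $T$. Since $1/h\ge e^{12}>6e^{10}$,
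\[
V^*(\rho)-V^{\pi_T}(\rho)\ge\frac\epsilon h-3e^{10}\epsilon\ge\frac\epsilon{2h}.
\]
On the other hand, $M=3$, $c=1/3$, $D=1$ and $\norm{1/\mu}_\infty=L$ give
\[
B_T=\frac{27L}{\eta_0hT}=\frac{27}{h\tau T}\le\frac{27}{hN}.
\]
The gap is therefore at least $aNB_T$ with $a=\epsilon/54$. Finally, $\eta_0\ge h^2/16$ implies $T\le1+16N(N+4)e^{2N+22}$, so $\log(T+2)=\mathcal O(N)$. \qed

\end{document}
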